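\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\stackrel{p}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{Testing linearity in semi-functional partially linear regression with dependent data and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Li and Song (2022) gave a Gaussian limit for a randomly projected residual process that tests linearity in semi-functional partially linear regression. Their theorem assumes independent observations, rapidly decaying eigenvalues and a slope estimator converging at the rate $n^{-1/2}$. We obtain a Gaussian limit for stationary time series in which the errors may feed back into later covariates. The covariance operator and the slope are arbitrary, the errors may be heteroskedastic, and the initial estimator may converge arbitrarily slowly. The residuals come from one backward pass through the sample, and a single deterministic choice of the tuning parameter works for all designs covered by the theorem. Ordinary principal component residuals cannot be used in this generality: for a bounded, one-dependent design, their process diverges under the null hypothesis at every truncation level. We also prove consistency, find the limit under $n^{-1/2}$ local alternatives, and validate a wild bootstrap.
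\end{abstract}

\section{Introduction}

Functional covariates are often recorded in sequence, together with a few scalar ones. Tomorrow's peak demand for electricity, for instance, may be explained by today's load curve and the temperature. A standard description of such data is the semi-functional partially linear regression (SFPLR) model of Aneiros-P\'erez and Vieu (2006, 2008),
\begin{equation}\label{model}
Y_i=Z_i^\top\beta+m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $Z_i\in\R^p$ and $X_i$ lies in a separable Hilbert space $\cH$. Since a general $m$ can only be estimated very slowly, it is useful to check the hypothesis
\[
H_0:\quad m(X)=\ip{X}{\rho}\ \text{ a.s. for some }\rho\in\cH .
\]
In the electricity example the response is part of the next day's curve. Thus $\varepsilon_i$ affects $X_{i+1}$, which is what we mean by feedback.

Tests based on residual marked empirical processes were developed by Stute (1997), and by Koul and Stute (1999) for parametric autoregressions. For the functional linear model with independent data, Garc\'ia-Portugu\'es et al.\ (2014) indexed the process by projections of the curve, and Cuesta-Albertos et al.\ (2019) studied its weak convergence along a random direction. Patilea et al.\ (2012) took a smoothing approach. Gonz\'alez-Manteiga et al.\ (2023) considered a related process for Hilbertian autoregressions with independent innovations, relying on consistency results for projection estimators of the autocorrelation operator.

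The work closest to ours is Feng et al.\ (2022), whose Theorem 3.1 gives a Gaussian limit for the projected process in model \eqref{model}. It assumes independent observations with homoskedastic errors, a compactly supported $X$ with small ball bounds, simple and convexly decaying eigenvalues $\lambda_j=O(j^{-4}\log j)$, and summable coefficients of $\rho$. Following Cuesta-Albertos et al.\ (2019), it also assumes $\E\|\hat\rho-\rho\|^4=O(n^{-2})$. This last condition fails for their estimator once the number of components diverges (Remark \ref{rem:rate}).

For independent data one can condition on the design. Lundborg et al.\ (2022) avoid eigenvalue spacing conditions in this way in a test of conditional independence. Under feedback the errors are no longer centered given the design, and each fitted coefficient can contribute a bias; see Nickell (1981) and Mikusheva and S{\o}lvsten (2023). With a functional covariate, retaining few components then leaves an approximation bias, while retaining many creates a feedback bias. Theorem \ref{thm:fail} shows that there may be no truncation level at which both are negligible.

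We therefore keep the form of the process and change how its residuals are computed. Our main result, Theorem \ref{thm:null}, establishes weak convergence for short-range dependent covariates and martingale difference errors. It has no condition on eigenvalues, small ball probabilities, the smoothness of $\E(Z\mid X)$, or the slope. The limit is that of an infeasible process in which the indicator weights are exactly orthogonalized against all linear functions of $(Z,X)$, so the correction for feedback adds no asymptotic variance. To our knowledge, no earlier limit theorem for this testing problem allows feedback together with an arbitrary covariance operator.

The backward pass is due to Deshpande et al.\ (2018), who used reverse implicit gradient descent to debias least squares with adaptively collected data; see also Khamaru et al.\ (2021). Those papers concern the coefficients of a regression of fixed dimension. The new steps here are a choice of gain operators that works in infinite dimension, a proof that the resulting weights converge to the orthogonalized indicators, and a tightness argument for these weights. We also use telescoping identities of the kind familiar in online regression (Azoury and Warmuth, 2001), a projective condition in the spirit of Gordin (1969), and a random sign device from Rio (2017).

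Section \ref{sec:method} constructs the tests and Section \ref{sec:asy} gives their asymptotic properties. Section \ref{sec:prac} covers computation and the bootstrap, and Section \ref{sec:con} concludes. Proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Write $W_i=(Z_i,X_i)$ and $\theta=(\beta,\rho)$, both in the Hilbert space $\HH=\R^p\times\cH$. Then $H_0$ reads $Y_i=\ip{W_i}{\theta}+\varepsilon_i$. The covariates need not be centered, and we drop the index for a generic observation. For a positive operator $D$ put $\|v\|_D^2=\ip{v}{Dv}$, and let $(u\otimes u)v=\ip{u}{v}u$. For $h\in\cH$ put $X^h=\ip{X}{h}$, with distribution function $F$ and empirical distribution function $F_n$. The direction $h$ is fixed, or is drawn independently of the data and then conditioned on.

\subsection{Hypothesis projection}

Let $\cL$ be the closure in $L^2(\PP)$ of $\{\ip{W}{v}:v\in\HH\}$, and let $\Pi$ be the orthogonal projection onto $\cL$. For $x\in\R$ and square integrable $g=g(X)$, define
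\[
\psi_x(W)=\one\{X^h\le x\}-\Pi\one\{X^h\le x\},\qquad
\Delta_g(x)=\E[g\,\psi_x(W)]=\E[(g-\Pi g)\one\{X^h\le x\}].
\]
No inverse covariance operator is involved. We always have $\E\psi_x^2\le1$ and $\E[\psi_x(W)W]=0$ when $\E\|W\|^2<\infty$. Under $H_0$, $\Delta_m\equiv0$. The following converse rests on Theorem 2.4 of Cuesta-Albertos et al.\ (2019).

\begin{lemma}\label{lem:proj}
Let $\mu$ be a nondegenerate Gaussian measure on $\cH$. Suppose that $\E\|Z\|^2<\infty$, that all moments of $\|X\|$ are finite, and that $\sum_k(\E\|X\|^k)^{-1/k}=\infty$. If $g(X)\in L^2(\PP)\setminus\cL$, then $\Delta_g\not\equiv0$ for $\mu$-almost every $h$.
\end{lemma}

\begin{remark}\label{rem:L}
Let $\cL_X$ be the closure of $\{\ip{X}{\rho}:\rho\in\cH\}$ and put $\eta=Z-\E(Z\mid X)$. Suppose, as Feng et al.\ (2022) do, that $B=\E\eta\eta^\top$ is nonsingular. Every element of $\cL$ has the form $Z^\top b+l$ with $l\in\cL_X$. If it is a function of $X$, then $\eta^\top b=0$ and so $b=0$. Hence Lemma \ref{lem:proj} covers every square integrable $m$ that is not a mean square limit of linear functionals.
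\end{remark}

With the residuals $\hat U_i$ defined below, the test process and statistics are
\[
T_{n,h}(x)=\frac1{\sqrt n}\sum_{i=1}^n\one\{X_i^h\le x\}\hat U_i,\qquad
\mathrm{KS}_n=\sup_x|T_{n,h}(x)|,\qquad \mathrm{CvM}_n=\int T_{n,h}^2\,dF_n .
\]

\subsection{Two-step estimation procedure}

For a number $\kappa=\kappa_n>0$ let
\[
D_i=I+\kappa\sum_{j=1}^iW_j\otimes W_j,\qquad G_i=D_i^{-1},\qquad 0\le i\le n,
\]
so that $I=G_0\ge G_1\ge\dots\ge G_n$. The first step computes an initial estimator $\hat\theta$ from the whole sample. Our default is the ridge estimator
\begin{equation}\label{ridge}
\hat\theta=\kappa G_n\sum_{i=1}^nY_iW_i,\qquad \kappa=n^{-1/2}.
\end{equation}
The second step starts at $\hat\theta_{n+1}=\hat\theta$ and, for $i=n,n-1,\dots,1$, sets
\begin{equation}\label{back}
\hat U_i=\frac{Y_i-\ip{W_i}{\hat\theta_{i+1}}}{1+\|W_i\|_{G_i}^2},\qquad
\hat\theta_i=\hat\theta_{i+1}+\hat U_i\,G_iW_i .
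\end{equation}
With $\hat\theta_i=(\hat\beta_i,\hat\rho_i)$ we have $\hat U_i=Y_i-Z_i^\top\hat\beta_i-\ip{X_i}{\hat\rho_i}$. Thus $T_{n,h}$ is the process of Feng et al.\ (2022) with estimates that are updated along the sample. Because the updates run backward, $T_{n,h}(x)$ is a weighted sum of the initial residuals $\hat\varepsilon_i=Y_i-\ip{W_i}{\hat\theta}$ in which the $i$th weight depends only on $W_1,\dots,W_i$; see \eqref{dual}.

\section{Asymptotic properties}\label{sec:asy}

\subsection{Technical assumptions}

Let $\cW_i=\sigma(W_j:j\le i)$ and $\cF_{i-1}=\sigma(W_j,\varepsilon_{j-1}:j\le i)$. Define
\[
\alpha_h(k)=\sup_{S,S'}\big|\PP(X_0^h\in S,\,X_k^h\in S')-\PP(X_0^h\in S)\PP(X_k^h\in S')\big|,
\]
where the supremum is over Borel sets.

\medskip\noindent\emph{Regularity assumptions}
\begin{itemize}
\item[(A1)] $(W_i,\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic, and $\E\|W\|^2<\infty$.
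\item[(A2)] $\E(\varepsilon_i\mid\cF_{i-1})=0$ and $\E(|\varepsilon_i|^q\mid\cF_{i-1})\le M$ a.s., for constants $q>2$ and $M<\infty$.
\end{itemize}
\emph{Assumptions on the dependence of the covariates}
\begin{itemize}
\item[(B1)] $\sum_{k\ge1}\alpha_h(k)<\infty$.
\item[(B2)] For each $x$, $\ \sum_{k\ge0}\big\|\E[\psi_x(W_k)W_k\mid\cW_0]\big\|_{L^2}<\infty$.
\end{itemize}
\emph{Assumptions on the estimator}
\begin{itemize}
\item[(C1)] $\kappa_n$ is nonrandom, $\kappa_n\to0$ and $n\kappa_n\to\infty$.
\item[(C2)] $\|\hat\theta-\theta\|_{D_n}^2=\|\hat\theta-\theta\|^2+\kappa_n\sum_{i=1}^n\ip{W_i}{\hat\theta-\theta}^2=O_\PP(1)$.
\end{itemize}

Assumption (A2) allows heteroskedasticity and feedback, including lagged responses among the covariates. Its moment bound is conditional, so it neither implies nor follows from the error assumptions of Feng et al.\ (2022).

For independent or finitely dependent covariates, (B1) is automatic and (B2) reduces to $\E[\psi_x^2\|W\|^2]<\infty$. Remark \ref{rem:scale} removes even this requirement. More generally, suppose that $(W_i)$ has strong mixing coefficients $\alpha(k)$, and that for some $s>2$ we have $\sum_k\alpha(k)^{1/2-1/s}<\infty$ and $\psi_x(W)W\in L^s$ for all $x$. Then (B1) holds. So does (B2), because the Hilbert space covariance inequality (Dehling and Philipp, 1982) bounds its $k$th term, $k\ge1$, by $C\alpha(k)^{1/2-1/s}\|\psi_x(W)W\|_{L^s}$. For Gaussian $W$ the moment condition holds for every $s$.

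Assumptions (C1) and (C2) place no further restriction on the data, since the default \eqref{ridge} satisfies them for every $\theta\in\HH$ (Lemma \ref{lem:ridge}). Any other estimator with $\|\hat\theta-\theta\|=O_\PP(r_n)$ and $r_n\to0$, however slowly, may also be used. It suffices to choose $\kappa_n$ in (C1) with $n\kappa_nr_n^2=O(1)$.

\subsection{Asymptotic null distribution}

\begin{theorem}\label{thm:null}
Under $H_0$, (A1)--(A2), (B1)--(B2) and (C1)--(C2), for each $x$,
\begin{equation}\label{lin}
T_{n,h}(x)=\frac1{\sqrt n}\sum_{i=1}^n\psi_x(W_i)\varepsilon_i+o_\PP(1).
\end{equation}
Moreover $T_{n,h}\rightsquigarrow\cG$ in $\ell^\infty(\R)$, and hence in $D(\R)$. Here $\cG$ is a centered Gaussian process with covariance
\[
K(s,t)=\E[\varepsilon^2\psi_s(W)\psi_t(W)],
\]
whose paths are uniformly continuous for the semimetric $|F(s)-F(t)|$. In particular, with the default \eqref{ridge}, these conclusions hold for all $\beta\in\R^p$ and $\rho\in\cH$ under (A1)--(A2) and (B1)--(B2) alone.
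\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, $\mathrm{KS}_n\rightsquigarrow\sup_x|\cG(x)|$ and $\mathrm{CvM}_n\rightsquigarrow\int\cG^2\,dF$.
\end{corollary}

The parameter enters the proofs only through (C2). For a fixed law of $(W_i,\varepsilon_i)_i$ and the default \eqref{ridge}, the results therefore also hold along bounded sequences $\theta=\theta_n$.

\begin{remark}
Let $\Pi_X$ project onto $\cL_X$, and put $\phi_x=\one\{X^h\le x\}-\Pi_X\one\{X^h\le x\}$. The limit in Feng et al.\ (2022) has the covariance of $\{\phi_x-\E(\phi_xZ^\top)B^{-1}\eta\}\varepsilon$. If the coordinates of $\E(Z\mid X)$ lie in $\cL_X$, as for centered Gaussian covariates, then $\E(\phi_xZ)=0$ and $\psi_x=\phi_x$, and the two limits coincide. In general they differ because we fit $\beta$ and $\rho$ jointly.
\end{remark}

\begin{remark}\label{rem:rate}
Consider independent data with conditional error variance $\sigma^2>0$. Given the covariates, the two-step slope estimator $\hat\rho$ of Feng et al.\ (2022) is a linear map of $(Y_1,\dots,Y_n)$. It differs by a map of rank at most $p$ from the principal component map. The latter has singular values $(n\hat\lambda_j)^{-1/2}$, $j\le k_n$, where $\hat\lambda_j$ are the empirical eigenvalues. By the Eckart--Young theorem, the total conditional variance of $\hat\rho$ is at least $\sigma^2(k_n-p)/(n\hat\lambda_1)$. Since $\E\hat\lambda_1\le\E\|X\|^2$, Jensen's inequality gives
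\[
n\,\E\|\hat\rho-\rho\|^2\ge\sigma^2(k_n-p)/\E\|X\|^2 .
\]
Thus $\E\|\hat\rho-\rho\|^4=O(n^{-2})$ is incompatible with $k_n\to\infty$, whatever the slope.
\end{remark}

\begin{remark}\label{rem:scale}
The proof of Theorem \ref{thm:null} uses the linear equation $Y_i=\ip{W_i}{\theta}+\varepsilon_i$, but needs $X_i^h$ only to be a measurable function of $W_i$. One may therefore divide $Y_i$, $W_i$ and $\varepsilon_i$ by $(1+\|W_i\|^2)^{1/2}$, keep the indicators, and define $\psi_x$ and $K$ in the rescaled model. The new regressor is bounded. For independent or finitely dependent covariates, the theorem then holds with no condition on the marginal law of $(Z,X)$.
\end{remark}

We next show that ordinary residuals do not suffice. Let $\hat\rho^{(k)}$ be obtained by regressing $Y_i-Z_i^\top\tilde\beta$ on the first $k$ eigenfunctions of $\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$. The process of Feng et al.\ (2022) is
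\[
T^{(k)}_{n,h}(x)=\frac1{\sqrt n}\sum_{i=1}^n\one\{X_i^h\le x\}\big(Y_i-Z_i^\top\tilde\beta-\ip{X_i}{\hat\rho^{(k)}}\big).
\]
In the example below $\Gamma_n$ is diagonal in a fixed basis. We use these basis vectors as its eigenfunctions and break ties by their index.

\begin{theorem}\label{thm:fail}
Let $\dim\cH=\infty$ and $h\ne0$. There is a model satisfying $H_0$, (A1)--(A2) and (B1)--(B2), with bounded, centered, one-dependent covariates and bounded i.i.d.\ errors, and a constant $c>0$ such that
\[
\PP\Big(\max_{0\le k\le\operatorname{rank}\Gamma_n}T^{(k)}_{n,h}(0)\le-c\,n^{1/18}\Big)\to1
\]
whenever $\tilde\beta-\beta=O_\PP(n^{-1/2})$.
\end{theorem}

The ordinary Kolmogorov--Smirnov statistic thus diverges under $H_0$ for every choice of $k$, data driven or not, even if $\beta$ is known. Theorem \ref{thm:null} applies to the same data.

\subsection{Asymptotic power}

We first allow a fixed, possibly nonlinear $m$.

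\begin{theorem}\label{thm:fixed}
Assume \eqref{model} with $\E m(X)^2<\infty$, together with (A1)--(A2), (B2) and (C1). Suppose that $\|\hat\theta\|_{D_n}=o_\PP(n^{1/2})$, as is true for \eqref{ridge}. Then
\[
\sup_x|n^{-1/2}T_{n,h}(x)-\Delta_m(x)|\pto0 .
\]
If $\Delta_m\not\equiv0$, then $n^{-1/2}\mathrm{KS}_n$ and $n^{-1}\mathrm{CvM}_n$ have positive limits in probability.
\end{theorem}

In view of Lemma \ref{lem:proj} and Remark \ref{rem:L}, consistency of the tests does not require an estimator of $\beta$ that is consistent under the alternative. This is why no kernel smoothing over $\cH$ is needed.

Next, keeping the law of $(W_i,\varepsilon_i)_i$ fixed, consider
\[
H_{1n}:\quad Y_i=\ip{W_i}{\theta}+n^{-1/2}r(X_i)+\varepsilon_i,\qquad \E r(X)^2<\infty .
\]

\begin{theorem}\label{thm:local}
Under $H_{1n}$, (A1)--(A2), (B1)--(B2) and (C1)--(C2), we have $T_{n,h}\rightsquigarrow\cG+\Delta_r$ in $\ell^\infty(\R)$. The default \eqref{ridge} again satisfies (C2).
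\end{theorem}

The shift is $\E[(r-\Pi r)\one\{X^h\le x\}]$. The shift stated in Theorem 3.3 of Feng et al.\ (2022) has no projection term. Such a term is needed, since a linear $r$ leaves $H_0$ true.

\begin{remark}
Without (B2), root-$n$ power can be out of reach for all tests. Let $e_0=h,e_1,e_2,\dots$ be orthonormal. Let $v_i$ be i.i.d.\ uniform on $[-1,1]$, and let $Z_i$ and $\varepsilon_i$ be i.i.d.\ standard normal. For $j\ge1$ let $(s_{ij})_i$ be a stationary Markov chain on $\{-1,1\}$ that switches with probability $2^{-8j}$. Take all these sequences independent and put
\[
X_i=v_ie_0+v_i^2\sum_{j\ge1}2^{-j}s_{ij}e_j,\qquad r(X_i)=c\,v_i^2,\quad c>0 .
\]
A product of mixing systems is ergodic, so (A1), (A2) and (B1) hold. Also $\Pi r=0$, so $\Delta_r\not\equiv0$. Choose $j=j_n$ with $2^j\asymp n^{1/4}$. With probability tending to one, $s_{1j}=\dots=s_{nj}$. On that event the sample under $H_{1n}$ with $\rho=0$ equals the null sample with one of the two slopes $\pm cn^{-1/2}2^je_j$, which tend to zero. Any test with asymptotic level $\alpha$ uniformly over $\|\rho\|\le1$ therefore has limiting power at most $2\alpha$, however large $c$ is.
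\end{remark}

\section{Practical aspects}\label{sec:prac}

\subsection{Parameter estimation}

Only the Gram matrix $\mathbf K=(\ip{W_i}{W_j})_{i,j\le n}$ is needed. Let $L$ be the lower triangular matrix with entries $L_{ij}=\ip{G_iW_i}{W_j}$ for $j\le i$. Summing the updates in \eqref{back} gives $\hat U_j=\hat\varepsilon_j-\sum_{i\ge j}L_{ij}\hat U_i$, that is,
\begin{equation}\label{tri}
(I+L^\top)\hat U=\hat\varepsilon .
\end{equation}
If $\mathbf K_i$ is the leading $i\times i$ block of $\mathbf K$, then $(L_{i1},\dots,L_{ii})$ is the last row of $\mathbf K_i(I+\kappa\mathbf K_i)^{-1}$. For the default \eqref{ridge}, $\hat\varepsilon=(I+\kappa\mathbf K)^{-1}Y$.

\subsection{Selection of projection directions}

Lemma \ref{lem:proj} suggests drawing $h$ from a nondegenerate Gaussian law, independently of the sample. The residuals do not depend on $h$, so several directions can be used at little cost. If (B1)--(B2) hold for each of finitely many directions, then \eqref{lin} and the tightness of each process give joint convergence. The maximum of the statistics can then be calibrated directly, using the same bootstrap multipliers for all directions.

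\subsection{Critical values}

Let $V_i$ be i.i.d.\ bounded variables with mean zero and variance one, independent of the data. Put $Y_i^*=\ip{W_i}{\hat\theta}+V_i\hat\varepsilon_i$. Run \eqref{back} on these responses, with the same covariates and the same starting value $\hat\theta$, and call the resulting process $T^*_{n,h}$. Write $\E^*$ for expectation given the data, and $\mathrm{BL}_1$ for the $1$-Lipschitz functions from $\ell^\infty(\R)$ to $[-1,1]$.

\begin{theorem}\label{thm:boot}
Under the assumptions of Theorem \ref{thm:null} or of Theorem \ref{thm:local},
\[
\sup_{\varphi\in\mathrm{BL}_1}|\E^*\varphi(T^*_{n,h})-\E\varphi(\cG)|\pto0,
\]
and the conditional laws of the two bootstrap statistics converge in probability to the limits in Corollary \ref{cor}. Under the assumptions of Theorem \ref{thm:fixed}, $\E^*\sup_x|T^*_{n,h}(x)|=o_\PP(n^{1/2})$.
\end{theorem}

A continuous seminorm of a tight centered Gaussian element has a continuous distribution unless it vanishes a.s. Hence, if $\int K(x,x)\,dF(x)>0$, both bootstrap tests have asymptotically exact level. They are consistent whenever $\Delta_m\not\equiv0$. No block length and no model for the feedback have to be chosen.

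\section{Concluding remarks}\label{sec:con}

One backward pass through the sample gives root-$n$ tests of linearity for dependent data with feedback, without conditions on the spectrum or the slope. Our results are asymptotic, and we have not studied finite sample performance. Two extensions remain open:

(a) errors that are serially correlated or have unbounded conditional variance;

(b) projection directions computed from the same sample.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aneiros-P\'erez, G. and Vieu, P. (2006). Semi-functional partial linear regression. \emph{Statistics \& Probability Letters}, 76:1102--1110.

Aneiros-P\'erez, G. and Vieu, P. (2008). Nonparametric time series prediction: a semi-functional partial linear modeling. \emph{Journal of Multivariate Analysis}, 99:834--857.

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43:211--246.

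Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society}, 12:788--792.

Cuesta-Albertos, J. A., Garc\'ia-Portugu\'es, E., Febrero-Bande, M., and Gonz\'alez-Manteiga, W. (2019). Goodness-of-fit tests for the functional linear model based on randomly projected empirical processes. \emph{Annals of Statistics}, 47:439--467.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Annals of Probability}, 10:689--701.

Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{ICML 2018}. Extended version, arXiv:1712.06695.

Feng, Y., Li, J., and Song, X. (2022). Testing linearity in semi-functional partially linear regression models. arXiv:2212.00524.

Garc\'ia-Portugu\'es, E., Gonz\'alez-Manteiga, W., and Febrero-Bande, M. (2014). A goodness-of-fit test for the functional linear model with scalar response. \emph{Journal of Computational and Graphical Statistics}, 23:761--778.

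Gonz\'alez-Manteiga, W., Ruiz-Medina, M. D., and Febrero-Bande, M. (2023). Testing the goodness-of-fit of a functional autoregressive model. arXiv:2303.09644.

Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady}, 10:1174--1176.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Koul, H. L. and Stute, W. (1999). Nonparametric model checks for time series. \emph{Annals of Statistics}, 27:204--236.

Lundborg, A. R., Shah, R. D., and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{Journal of the Royal Statistical Society B}, 84:1821--1850.

Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

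Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica}, 49:1417--1426.

Patilea, V., S\'anchez-Sellero, C., and Saumard, M. (2012). Projection-based nonparametric goodness-of-fit testing with functional covariates. arXiv:1205.5578.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Stute, W. (1997). Nonparametric model checks for regression. \emph{Annals of Statistics}, 25:613--641.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Auxiliary lemmas}

The letter $C$ denotes constants that do not depend on $n$. For $w\in\R^n$ write $|w|^2=\sum_iw_i^2$ and $\|w\|_n^2=|w|^2/n$. The matrix $L$ in \eqref{tri} has a nonnegative diagonal, so $A=(I+L)^{-1}$ exists. It is lower triangular, and its $i$th row is a function of $W_1,\dots,W_i$. To each $w\in\R^n$ attach
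\[
a=Aw,\qquad f=w-a,\qquad S_i=\sum_{j=1}^ia_jW_j,\qquad t_i=G_iS_i,\qquad Q(w)=2\sum_{i=1}^na_if_i,
\]
with $S_0=t_0=0$. Since $f=La$, we have $f_i=\ip{W_i}{t_i}$. For $w(x)=(\one\{X_i^h\le x\})_{i\le n}$ we write $a(x)$ and $S_n(x)$. By \eqref{tri}, $\hat U=A^\top\hat\varepsilon$, and therefore
\begin{equation}\label{dual}
T_{n,h}(x)=n^{-1/2}\sum_ia_i(x)\hat\varepsilon_i,\qquad
T^*_{n,h}(x)=n^{-1/2}\sum_ia_i(x)V_i\hat\varepsilon_i .
\end{equation}

The first lemma is deterministic.

\begin{lemma}\label{lem:energy}
For every $w\in\R^n$:
\begin{itemize}
\item[(a)] $Q(w)\ge\|S_n\|_{G_n}^2+\sum_ia_i^2\|W_i\|_{G_i}^2$;
\item[(b)] $Q(w)\ge\sum_i\|t_i-t_{i-1}\|_{D_{i-1}}^2$;
\item[(c)] $|Aw|\le|w|$, $Q(w)\le|w|^2$, and $Q^{1/2}$ is a seminorm;
\item[(d)] if $w_i=\ip{W_i}{v}$ for all $i$, then $2|Aw|^2\le\|v\|_{D_n}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Expanding $\|S_i-a_iW_i\|_{G_i}^2$ gives
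\[
2a_if_i=\|S_i\|_{G_i}^2-\|S_{i-1}\|_{G_i}^2+a_i^2\|W_i\|_{G_i}^2 .
\]
Use $G_i\le G_{i-1}$ and sum to obtain (a).

Next, $a_iW_i=D_it_i-D_{i-1}t_{i-1}=\kappa f_iW_i+D_{i-1}(t_i-t_{i-1})$. Take the inner product with $2t_i$ and use $\|t_i\|_{D_i}^2=\|t_i\|_{D_{i-1}}^2+\kappa f_i^2$. This gives
\[
2a_if_i=\kappa f_i^2+\|t_i\|_{D_i}^2-\|t_{i-1}\|_{D_{i-1}}^2+\|t_i-t_{i-1}\|_{D_{i-1}}^2,
\]
and summation proves (b).

Part (c) holds because $Q$ is a nonnegative quadratic form and $|w|^2=|a|^2+|f|^2+Q(w)$. In (d), by (a),
\[
2|a|^2=2\ip{S_n}{v}-Q(w)\le2\ip{S_n}{v}-\|S_n\|_{G_n}^2\le\|v\|_{D_n}^2 .\qedhere
\]
\end{proof}

Let $\Sigma=\E(W\otimes W)$ and $\HH_0=(\ker\Sigma)^\perp$. Then $W\in\HH_0$ a.s.

\begin{lemma}\label{lem:gain}
Assume (A1) and (C1). If $u_1,u_2,\dots$ are identically distributed random elements of $\HH_0$ with $\E\|u_1\|^2<\infty$, then $n^{-1}\sum_{j=1}^n\E\|u_j\|_{G_{j-1}}^2\to0$. The $u_j$ may depend on the covariates in any way.
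\end{lemma}

\begin{proof}
Let $(v_l)$ be an orthonormal basis of $\HH_0$ with $\Sigma v_l=\sigma_lv_l$ and $\sigma_l>0$. Fix $\delta\in(0,1)$, and put $N=\lceil\delta n\rceil$ and $\Sigma_N=N^{-1}\sum_{i=1}^NW_i\otimes W_i$. Since $G_N=(I+\kappa N\Sigma_N)^{-1}$,
\[
\sigma_l\|G_Nv_l\|\le\|G_N\Sigma_Nv_l\|+\|(\Sigma-\Sigma_N)v_l\|\le(\kappa N)^{-1}+o_\PP(1)
\]
by the ergodic theorem. For fixed $d$, the variable $g_n=\sum_{l\le d}\|v_l\|_{G_N}^2$ is therefore bounded by $d$ and tends to zero in probability.

Let $P_d$ project onto the span of $v_1,\dots,v_d$. For $j>N$ we have $G_{j-1}\le G_N\le I$, so
\[
\|u_j\|_{G_{j-1}}^2\le2\|u_j\|^2g_n+2\|u_j-P_du_j\|^2 .
\]
By uniform integrability, $\sup_j\E(\|u_j\|^2g_n)\to0$. The upper limit of the average is thus at most $\delta\E\|u_1\|^2+2\E\|u_1-P_du_1\|^2$. Let $\delta\downarrow0$ and $d\uparrow\dim\HH_0$.
\end{proof}

The next lemma identifies the limit of the weights. Write $\psi(x)=(\psi_x(W_i))_{i\le n}$.

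\begin{lemma}\label{lem:weights}
Assume (A1), (B2) and (C1). Then:
\begin{itemize}
\item[(a)] $\E\|a(x)-\psi(x)\|_n^2\to0$ for each $x$;
\item[(b)] $\bar Q_n:=\sup_xQ(w(x))/n\pto0$;
\item[(c)] $\sup_x|n^{-1}\sum_ia_i(x)y_i-\E[\psi_x(W)y]|\pto0$ for every square integrable $y_i=y(W_i,\varepsilon_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) First take $w=\psi(x)$, so that $f=\psi(x)-A\psi(x)$. Put $\xi_i=\psi_x(W_i)W_i$ and $d_j=t_j-t_{j-1}$. Since $w_if_i=\ip{\xi_i}{t_i}$, Lemma \ref{lem:energy}(b) gives
\[
2|f|^2=2\sum_iw_if_i-Q(w)\le\sum_{j=1}^n\Big\{2\Big\langle d_j,\sum_{i=j}^n\xi_i\Big\rangle-\|d_j\|_{D_{j-1}}^2\Big\}.
\]
All terms are integrable, because $\xi_i\in L^2$ by (B2) and $\|d_j\|^2\le\|d_j\|_{D_{j-1}}^2\le|w|^2$. As $d_j$ is $\cW_j$-measurable, we may replace $\xi_{j+k}$ by $\xi_{j,k}=\E(\xi_{j+k}\mid\cW_j)$ when taking expectations. The inequality $2\ip{d}{u}-\|d\|_D^2\le\|u\|_{D^{-1}}^2$, followed by Minkowski's inequality, then gives
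\[
\big(2\E\|f\|_n^2\big)^{1/2}
\le\Big(\frac1n\sum_{j=1}^n\E\Big\|\sum_{k=0}^{n-j}\xi_{j,k}\Big\|_{G_{j-1}}^2\Big)^{1/2}
\le\sum_{k\ge0}\Big(\frac1n\sum_{j=1}^n\E\|\xi_{j,k}\|_{G_{j-1}}^2\Big)^{1/2}.
\]
For fixed $k$, the $\xi_{j,k}$ are identically distributed and lie in $\HH_0$. So the $k$th term tends to zero by Lemma \ref{lem:gain}. It is bounded by $\|\xi_{0,k}\|_{L^2}$, which is summable by (B2). By dominated convergence, $\|A\psi(x)-\psi(x)\|_n\pto0$.

Given $\delta>0$, choose $v\in\HH$ such that
\[
\one\{X^h\le x\}=\psi_x(W)+\ip{W}{v}+e(W),\qquad \E e(W)^2<\delta^2 .
\]
By linearity and Lemma \ref{lem:energy}(c),(d),
\[
\|a(x)-\psi(x)\|_n\le\|A\psi(x)-\psi(x)\|_n+n^{-1/2}\|v\|_{D_n}+\Big(\frac1n\sum_ie(W_i)^2\Big)^{1/2}.
\]
Here $n^{-1}\|v\|_{D_n}^2=O_\PP(n^{-1}+\kappa)$, and the last term has an a.s.\ limit below $\delta$. So the left side tends to zero in probability. Its square is at most $2+2\|\psi(x)\|_n^2$, which is uniformly integrable. This proves (a).

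(b), (c) For fixed $x$, part (a) and the ergodic theorem give the convergence in (c). They also give
\[
Q(w(x))/n\pto2\,\E\big[\psi_x(W)\,\Pi\one\{X^h\le x\}\big]=0 .
\]
By Lemma \ref{lem:energy}(c), the increments between $x$ and $x'$ of $\{Q(w(\cdot))/n\}^{1/2}$ and of $n^{-1}\sum_ia_i(\cdot)y_i$ are at most $(1+\|y\|_n)|F_n(x)-F_n(x')|^{1/2}$. The increment of $\E[\psi_\cdot\,y]$ is at most $\|y\|_{L^2}|F(x)-F(x')|^{1/2}$. Ergodicity gives $\sup|F_n-F|\to0$ a.s., and $\R$ is totally bounded for $|F(x)-F(x')|$. Passing to a finite net proves both uniform statements.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $(W_i)$ be stationary and assume (A2) and (B1). Put $M_n(x)=n^{-1/2}\sum_ia_i(x)\varepsilon_i$. Then, for every $\epsilon>0$,
\[
\lim_{\delta\downarrow0}\limsup_n\PP\Big(\sup_{|F(x)-F(x')|\le\delta}|M_n(x)-M_n(x')|>\epsilon\Big)=0 .
\]
\end{lemma}

\begin{proof}
We may assume $2<q\le4$. Let $\omega_i$ be i.i.d.\ uniform on $(0,1)$ and independent of everything else. Adjoin them all to each $\cF_i$, which preserves (A2). The variables
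\[
\tau_i=F(X_i^h-)+\omega_i\{F(X_i^h)-F(X_i^h-)\}
\]
are uniform. Almost surely, for all $x$, $X_i^h\le x$ if and only if $\tau_i\le F(x)$. Put $z=A^\top\varepsilon$ and, for an interval $J$,
\[
\bar M(J)=n^{-1/2}\sum_{i\le n:\,\tau_i\in J}z_i,\qquad \nu(J)=n^{-1}\#\{1\le i\le n:\tau_i\in J\}.
\]
Then $M_n(x)=\bar M((0,F(x)])$. If each $b_i$ is $\cF_{i-1}$-measurable, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) and (A2) give
\begin{equation}\label{ros}
\E\Big|\sum_ib_i\varepsilon_i\Big|^q\le C\,\E\Big(\sum_ib_i^2\Big)^{q/2}+C\,\E\sum_i|b_i|^q\le C\,\E\Big(\sum_ib_i^2\Big)^{q/2}.
\end{equation}

\emph{Step 1: coincidences.} Let $\mathcal P_k$ be the partition of $(0,1]$ into $2^k$ equal cells, open on the left. For $i\ne j$ we claim that
\begin{equation}\label{pair}
\PP(\tau_i\text{ and }\tau_j\text{ lie in the same cell of }\mathcal P_k)\le2^{-k}+4\alpha_h(|i-j|).
\end{equation}
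Let $g=\sum_{J\in\mathcal P_k}s_J\one_J$ with signs $s_J$. After integrating out $\omega_i$ and $\omega_j$, the covariance of $g(\tau_i)$ and $g(\tau_j)$ becomes a covariance of functions of $X_i^h$ and $X_j^h$ bounded by one. It is therefore at most $4\alpha_h(|i-j|)$. Its average over all choices of signs is the left side of \eqref{pair} minus $2^{-k}$. This proves the claim, and (B1) yields
\begin{equation}\label{nu}
\E\sum_{J\in\mathcal P_k}\nu(J)^2\le2^{-k}+C/n .
\end{equation}

\emph{Step 2: dyadic cells.} Apply \eqref{ros} with $b=A(\one\{\tau_i\in J\})_i$. By Lemma \ref{lem:energy}(c), $\E|\bar M(J)|^q\le C\E\nu(J)^{q/2}$. Since $\sum_J\nu(J)=1$ and $0<q/2-1\le1$, Jensen's inequality gives
\[
\E\sum_J\nu(J)^{q/2}\le\Big(\E\sum_J\nu(J)^2\Big)^{q/2-1}.
\]
Put $\gamma=1/2-1/q>0$, and choose $k^*$ with $n^2\le2^{k^*}<2n^2$. For $k_0\le k^*$, \eqref{nu} implies
\begin{equation}\label{chain}
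\sum_{k=k_0}^{k^*}\Big\|\max_{J\in\mathcal P_k}|\bar M(J)|\Big\|_{L^q}
\le C\sum_{k=k_0}^{k^*}(2^{-k}+n^{-1})^\gamma\le C\big(2^{-\gamma k_0}+n^{-\gamma}\log n\big).
\end{equation}

\emph{Step 3: the finest cells.} We show that
\[
R_n:=n^{-1/2}\max_{J\in\mathcal P_{k^*}}\sum_{i:\tau_i\in J}|z_i|\pto0 .
\]
Let $N^*$ be the largest number of points in a cell of $\mathcal P_{k^*}$, and fix an integer $l$. At least $N^*(N^*-2l-1)$ ordered pairs $(i,j)$ with $|i-j|>l$ share a cell. By \eqref{pair}, the expected number of such pairs is at most $1+8n\sum_{k>l}\alpha_h(k)$. Markov's inequality, with $n\to\infty$ and then $l\to\infty$, gives $N^*=o_\PP(n^{1/2})$.

Let $\pi_i$ be the number of $j\in\{1,\dots,i\}$ for which $\tau_j$ is in the cell of $\tau_i$. This variable is $\cF_{i-1}$-measurable. We have $z_i=\sum_{j\ge i}A_{ji}\varepsilon_j$, and $\sum_jA_{ji}^2\le1$ by Lemma \ref{lem:energy}(c). Applying \eqref{ros} with $b_j=\pi_i^{1/q}A_{ji}$, which vanishes for $j<i$, gives $\E(\pi_i|z_i|^q)\le C\E\pi_i$. Since $\sum_i\pi_i\le n^2\sum_J\nu(J)^2$, \eqref{nu} shows that $\sum_i\pi_i|z_i|^q=O_\PP(n)$.

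Within one cell the $\pi_i$ are distinct integers between $1$ and $N^*$. H\"older's inequality therefore gives
\[
R_n^q\le n^{-q/2}\Big(\sum_{k=1}^{N^*}k^{-1/(q-1)}\Big)^{q-1}\sum_{i=1}^n\pi_i|z_i|^q
\le C\Big(\frac{N^*}{\sqrt n}\Big)^{q-2}\frac1n\sum_{i=1}^n\pi_i|z_i|^q=o_\PP(1).
\]

Finally, an interval $(u,u']$ of length at most $2^{-k_0}$ is a disjoint union of at most two cells from each $\mathcal P_k$, $k_0\le k\le k^*$, and at most two parts of cells of $\mathcal P_{k^*}$. The lemma follows from \eqref{chain} and Step 3.
\end{proof}

\begin{lemma}\label{lem:ridge}
Assume (A1)--(A2). The estimator \eqref{ridge} satisfies (C2) under $H_0$ and under $H_{1n}$, also along bounded sequences $\theta_n$. Under \eqref{model} with $\E m(X)^2<\infty$, it satisfies $\|\hat\theta\|_{D_n}=O_\PP(n^{1/4})$.
\end{lemma}

\begin{proof}
Under $H_0$, $\hat\theta-\theta=G_n(\kappa\sum_i\varepsilon_iW_i-\theta)$. Since $G_n\le I$,
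\[
\|\hat\theta-\theta\|_{D_n}\le\kappa\Big\|\sum_i\varepsilon_iW_i\Big\|+\|\theta\|.
\]
This is $O_\PP(1)$ because $\E\|\sum_i\varepsilon_iW_i\|^2\le Cn\E\|W\|^2$.

For $y\in\R^n$, the element $v=\kappa G_n\sum_iy_iW_i$ satisfies
\[
\|v\|_{D_n}^2=\kappa\sum_iy_i\ip{W_i}{v}\le\kappa^{1/2}|y|\,\|v\|_{D_n},
\]
so $\|v\|_{D_n}\le\kappa^{1/2}|y|$. Take $y_i=n^{-1/2}r(X_i)$ for the additional term under $H_{1n}$, and $y_i=Y_i$ for the last assertion.
\end{proof}

\section{Proof of theorems}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Put $U=g-\Pi g$. Then $\E[g\,\E(U\mid X)]=\E(gU)=\E U^2>0$, so $\E(U\mid X)\ne0$. Theorem 2.4 of Cuesta-Albertos et al.\ (2019) states, under the given conditions on $X$ and for square integrable $U$, that $\E(U\mid X)=0$ a.s.\ if and only if $\mu\{h:\E(U\mid X^h)=0\text{ a.s.}\}>0$. Since $\Delta_g\equiv0$ is equivalent to $\E(U\mid X^h)=0$ a.s., the lemma follows.
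\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
By \eqref{dual}, $T_{n,h}(x)=M_n(x)-n^{-1/2}\ip{S_n(x)}{\hat\theta-\theta}$. Lemmas \ref{lem:energy}(a) and \ref{lem:weights}(b), with (C2), give
\begin{equation}\label{bias}
n^{-1/2}\sup_x|\ip{S_n(x)}{\hat\theta-\theta}|\le\bar Q_n^{1/2}\,\|\hat\theta-\theta\|_{D_n}=o_\PP(1).
\end{equation}
The variable $a_i(x)-\psi_x(W_i)$ is $\cF_{i-1}$-measurable. By (A2) and Lemma \ref{lem:weights}(a),
\begin{equation}\label{mart}
\E\Big|M_n(x)-n^{-1/2}\sum_i\psi_x(W_i)\varepsilon_i\Big|^2\le C\,\E\|a(x)-\psi(x)\|_n^2\to0 .
\end{equation}
This proves \eqref{lin}.

Finite linear combinations of the sequences $(\psi_x(W_i)\varepsilon_i)_i$ are stationary, ergodic, square integrable martingale differences. The central limit theorem of Billingsley (1961) gives convergence of the finite-dimensional distributions, with covariance $K$. Lemma \ref{lem:tight} and \eqref{bias} give asymptotic equicontinuity for the totally bounded semimetric $|F(s)-F(t)|$. Weak convergence and the continuity of the paths follow (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8). The last assertion follows from Lemma \ref{lem:ridge}.
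\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the continuous mapping theorem it suffices to show that $\int T_{n,h}^2\,d(F_n-F)\pto0$. Partition $\R$ into finitely many intervals on each of which $F$ varies by at most $\delta$. On each interval replace $T_{n,h}$ by its value at one fixed point. For the resulting step function the integral is $o_\PP(1)$, since $\sup|F_n-F|\to0$ and $\sup|T_{n,h}|=O_\PP(1)$. By asymptotic equicontinuity, the error of the replacement vanishes in probability as $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Choose an orthonormal basis $(e_j)$ of $\cH$ with $\ip{h}{e_j}>0$ for all $j$. Take $p=1$ and four independent i.i.d.\ sequences: symmetric signs $Z_i$ and $\zeta_i$, Bernoulli$(1/2)$ variables $b_i$, and labels $l_i$ with $\PP(l_i=j)=\lambda_j=c_0j^{-6/5}$, where $c_0$ is the normalizing constant. Set
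\[
J_i=l_{i+b_i},\qquad X_i=\zeta_ie_{J_i},\qquad \varepsilon_i=\zeta_i\zeta_{i+1},\qquad \rho=\sum_j\rho_je_j,\quad\rho_j=j^{-3/5}.
\]
Then $\varepsilon_i$ is a symmetric sign independent of $\cF_{i-1}$, and $(W_i)$ is bounded, centered and one-dependent. Thus (A1)--(A2) and (B1)--(B2) hold.

The residual vector is an orthogonal projection of $(Y_i-Z_i\tilde\beta)_i$. Replacing $\tilde\beta$ by $\beta$ therefore changes $T_{n,h}^{(k)}(0)$ by at most $n^{1/2}|\tilde\beta-\beta|=O_\PP(1)$, uniformly in $k$. So let $\tilde\beta=\beta$. With $I_j=\{1\le i\le n:J_i=j\}$, define
\[
N_j=\#I_j,\qquad N_j'=\#\{i:\ i\in I_j,\ i+1\in I_j\},\qquad P_j=\sum_{i\in I_j}\zeta_i,\qquad P_j'=\sum_{i\in I_j}\zeta_{i+1}.
\]
Sums over $j$ below run over labels with $N_j>0$.

We have $\Gamma_n=\sum_j(N_j/n)\,e_j\otimes e_j$. So the estimator retains the set $\mathcal J_k$ of the $k$ most frequent labels. For $i\in I_j$ the residual is $\varepsilon_i-\zeta_iP_j'/N_j$ if $j\in\mathcal J_k$, and $\varepsilon_i+\rho_j\zeta_i$ otherwise. Since $\one\{X_i^h\le0\}=(1-\zeta_i)/2$,
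\begin{equation}\label{cex}
2\sqrt n\,T^{(k)}_{n,h}(0)=\sum_i(1-\zeta_i)\varepsilon_i+\sum_j\rho_jP_j+\sum_{j\in\mathcal J_k}H_j
-\Big\{\sum_{j\in\mathcal J_k}\frac{N_j'}{N_j}+\sum_{j\notin\mathcal J_k}\rho_jN_j\Big\},
\end{equation}
where $H_j=P_j'-\rho_jP_j-(P_jP_j'-N_j')/N_j$.

The first two sums have second moments $O(n)$. To bound the third, condition on $(J_i)$ and let $\mathcal J$ be a set of observed labels. Each of $\sum_{\mathcal J}P_j'$ and $\sum_{\mathcal J}\rho_jP_j$ has second moment at most $\sum_{\mathcal J}N_j$. The sum $\sum_{\mathcal J}(P_jP_j'-N_j')/N_j$ has the form $\sum_{s\ne t}c_{st}\zeta_s\zeta_t$ with $\sum c_{st}^2\le\#\mathcal J$, so its second moment is at most $2\#\mathcal J$. Hence $\sum_{\mathcal J}H_j$ has conditional second moment at most $C\sum_{\mathcal J}N_j$.

Order the observed labels by frequency. Each $\mathcal J_k$ is a union of dyadic blocks in this order, with at most one block from each of $O(\log n)$ levels. At each level the second moments of the block sums add up to at most $Cn$. Therefore
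\[
\max_k\Big|\sum_{j\in\mathcal J_k}H_j\Big|=O_\PP(n^{1/2}\log n).
\]

For every $k$, the expression in braces in \eqref{cex} is at least $\sum_j\min(N_j'/N_j,\rho_jN_j)$. We have $\E N_j=n\lambda_j$. The event $\{b_i=1,\,b_{i+1}=0,\,l_{i+1}=j\}$ shows that $\E N_j'\ge(n-1)\lambda_j/4$. By finite dependence, both counts have variance at most $Cn\lambda_j$. For $j\le n^{5/9}$ we have $n\lambda_j\ge c_0n^{1/3}$ and $n\lambda_j\rho_j\ge c_0$. By Chebyshev's inequality, for each such $j$ the event
\[
n\lambda_j/2\le N_j\le2n\lambda_j,\qquad N_j'\ge n\lambda_j/8
\]
has probability at least $1-Cn^{-1/3}$. On it, $\min(N_j'/N_j,\rho_jN_j)\ge\min(1/16,c_0/2)$. By Markov's inequality, with probability tending to one at least half of these events occur. The expression in braces is then at least a positive multiple of $n^{5/9}$ for all $k$. It dominates the other terms of \eqref{cex}, and $5/9-1/2=1/18$.
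\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By \eqref{dual},
\[
n^{-1/2}T_{n,h}(x)=n^{-1}\sum_ia_i(x)Y_i-n^{-1}\ip{S_n(x)}{\hat\theta}.
\]
The last term is bounded by $n^{-1/2}\bar Q_n^{1/2}\|\hat\theta\|_{D_n}=o_\PP(1)$. By Lemma \ref{lem:weights}(c), the first converges uniformly to $\E[\psi_xY]$. This equals $\Delta_m(x)$, because $\psi_x$ is orthogonal to $Z$ and to $\varepsilon$. Lemma \ref{lem:ridge} verifies the condition on \eqref{ridge}.

It follows that $n^{-1/2}\mathrm{KS}_n\pto\sup|\Delta_m|$ and, by the ergodic theorem, that $n^{-1}\mathrm{CvM}_n\pto\int\Delta_m^2\,dF$. The function $\Delta_m$ is an indefinite integral with respect to $F$. So it vanishes identically if it vanishes $F$-almost everywhere, and both limits are positive when $\Delta_m\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By \eqref{dual} and \eqref{bias}, uniformly in $x$,
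\[
T_{n,h}(x)=M_n(x)+n^{-1}\sum_ia_i(x)r(X_i)+o_\PP(1).
\]
The proof of Theorem \ref{thm:null} shows that $M_n\rightsquigarrow\cG$. The second term converges uniformly to $\Delta_r$ by Lemma \ref{lem:weights}(c). Lemma \ref{lem:ridge} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
We start with a conditional maximal inequality. Let $b_i=c_i+\ip{W_i}{v}$, where $c_i\in\R$ and $v\in\HH$ are functions of the data. Since $G_n\le G_i$, we have $|\ip{W_i}{v}|\le\|W_i\|_{G_i}\|v\|_{D_n}$. Lemma \ref{lem:energy}(a),(c) then gives, for every $w$,
\[
\Big(\frac1n\sum_i(Aw)_i^2b_i^2\Big)^{1/2}\le\max_i|c_i|\,\|w\|_n+\|v\|_{D_n}\{Q(w)/n\}^{1/2}.
\]
Put
\[
\Lambda=\max_i|c_i|+\|v\|_{D_n},\qquad \delta=\max_i|c_i|+\|v\|_{D_n}\bar Q_n^{1/2}\le\Lambda .
\]
Given the data, Hoeffding's inequality shows that $N(x)=n^{-1/2}\sum_ia_i(x)V_ib_i$ is sub-Gaussian for a semimetric bounded by $C\min\{\delta,\Lambda|F_n(x)-F_n(x')|^{1/2}\}$. Also $N(x)=0$ for $x<\min_iX_i^h$. The entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) yields
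\begin{equation}\label{dud}
\E^*\sup_x|N(x)|\le C\int_0^\delta\sqrt{\log(2+\Lambda^2/u^2)}\,du\le C\Lambda .
\end{equation}

Under the assumptions of Theorem \ref{thm:fixed}, take $c_i=Y_i$ and $v=-\hat\theta$, so that $N=T^*_{n,h}$. Stationarity and $\E Y^2<\infty$ give $\max_i|Y_i|=o_\PP(n^{1/2})$. Thus $\Lambda=o_\PP(n^{1/2})$, which proves the last assertion.

Under $H_{1n}$, which includes $H_0$ as the case $r=0$, take $c_i=n^{-1/2}r(X_i)$ and $v=\theta-\hat\theta$. Then $b_i=\hat\varepsilon_i-\varepsilon_i$, $\Lambda=O_\PP(1)$ and $\delta=o_\PP(1)$. By \eqref{dud},
\[
\E^*\sup_x|T^*_{n,h}(x)-M_n^*(x)|\pto0,\qquad M_n^*(x)=n^{-1/2}\sum_ia_i(x)V_i\varepsilon_i .
\]
The errors $V_i\varepsilon_i$ satisfy (A2). So Lemma \ref{lem:tight} and \eqref{mart} hold for $M_n^*$ unconditionally. By Markov's inequality they also hold conditionally on the data, in probability.

For any finite set of points, the ergodic theorem gives, almost surely,
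\[
n^{-1}\sum_i\psi_s(W_i)\psi_t(W_i)\varepsilon_i^2\to K(s,t),\qquad n^{-1/2}\max_{i\le n}|\psi_s(W_i)\varepsilon_i|\to0 .
\]
By Lindeberg's theorem, the conditional finite-dimensional laws of $n^{-1/2}\sum_i\psi_x(W_i)\varepsilon_iV_i$ converge to those of $\cG$. Approximating $M_n^*$ and $\cG$ by the step functions used for Corollary \ref{cor} now gives convergence in the bounded Lipschitz distance. The proof of that corollary, applied conditionally, gives the limits of the two statistics.
\end{proof}

\end{document}
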